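\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{setting}{Setting}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Rmse}{\mathcal R^{\mathrm{MSE}}}
\newcommand{\Rbayes}{\mathcal R^{\mathrm{Bayes}}}
\DeclareMathOperator{\Cov}{Cov}

\title{One Rival at a Time: Short Proofs for Experimental Design with Biased External Evidence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an experiment identifies only part of a policy effect, the rest must come from external estimates whose bias is unknown. Epanomeritakis and Viviano show that the worst-case proportional regret of a design and linear estimator is then the larger of a variance ratio and a bias ratio. This paper proves their theorem in three equivalences, by comparing the chosen procedure with one rival at a time. The argument needs no analysis of the oracle's risk curve and no boundary cases. The paper also proves their second main result, which describes the regret of a Bayesian audience through a Pareto frontier, without a minimax theorem or a hyperplane theorem. Both results are obtained at full strength and under fewer assumptions.
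\end{abstract}

\section{Introduction}

Many policy questions cannot be settled by an affordable experiment. A researcher who needs the average effect of a program across two regions may have the budget to randomize in only one. For the other she must use an observational estimate. Where she should experiment depends on how biased the observational estimates are, and she has to decide before she can find out.

\citet{EV}, henceforth EV, rank such decisions by proportional regret. They divide worst-case mean-squared error (MSE) by that of an oracle who knows the bias bound $B$, and take the supremum over $B$. Their main result, Theorem~1, states that for linear estimators this regret is
\[
\max\{\alpha/\alpha^\star,\ \beta/\beta^\star\},
\]
where $\alpha$ is the variance, $\beta$ is the sensitivity to bias, and stars denote infima over feasible choices.\footnote{Theorem numbers and comparisons of proofs refer to the August 2026 version of EV. A December 2026 revision enlarges the model (see Remark~\ref{rem:more}); I have not examined its proofs.}

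The main contribution here is a simpler proof of this formula. EV study the oracle's risk as a function of $B^2$. They bound it away from zero, note that it is concave, compute its asymptotic slope, deduce that the risk ratio is quasi-convex, and treat two more cases when $\beta^\star=0$. All these steps can be omitted. A procedure is within a factor $r$ of the oracle exactly when it is within a factor $r$ of every rival. Against a single rival, this says that one straight line in $B^2$ stays below another, which is a comparison of intercepts and of slopes. The intercepts give the variance ratio and the slopes give the bias ratio.

EV's second main result, Theorem~2, concerns readers who see all the estimates and form their own posteriors. Its proof has eight steps and uses Sion's minimax theorem, a supporting hyperplane, and a separating hyperplane. Two direct arguments replace these tools. The first-order conditions of one penalized least-squares problem give the best linear estimator together with priors that match its risk. The required frontier point is then found by raising the weight on bias as far as a variance allowance permits. The proof uses only differentiation, compactness, and basic facts about conditional means and normal vectors.

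\paragraph{Related literature}
Ratio criteria appear in optimal design \citep{Dette} and in estimation with an unknown bias bound \citep{AKS}. The closest antecedent of the first proof is in EV's own extensions. Their Appendices A.4 and A.5 bound regret from above by comparing variance and sensitivity separately, and that direction of the argument is theirs. For the matching lower bound, their Appendix A.4 still uses the positivity and asymptotic slope of the oracle's risk, followed by the boundary cases. Fixing the rival before varying $B$ makes the comparison reversible and removes that work.

Both results have relatives in multicriteria optimization. For maximization of continuous criteria on a compact set, \citet{Weber} represents the worst-case performance ratio over all weights as the smallest criterion-specific ratio. \citet[Proposition~2.9]{HRT} characterize the convex approximation sets of \citet{DY} through weighted sums. They have finitely many objective vectors and use hyperplane separation. Their statement parallels the frontier formula, and for a one-point set it is the comparison of lines used here. That comparison is a form of the classical mediant inequality, and no novelty is claimed for it.

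The Bayesian argument draws on the hardest one-dimensional subproblems of \citet{Donoho}, and on \citet[Theorem~2.1]{AKK}, who obtain optimal linear weights as residuals of a penalized regression. With the bias direction held fixed, the quadratic form below is the one behind Henderson's mixed-model equations \citep[see][]{Robinson}. The upper bound on Bayes risk and the use of increasingly diffuse normal priors follow EV. None of these works is invoked in the proofs.

\section{Setup}

\subsection{Estimates and target}

The target is $\tau_L(\theta)=\omega_0+\omega^\top\theta$, where $\theta\in\R^p$ is unknown and $\omega_0\in\R$ and $\omega\in\R^p\setminus\{0\}$ are known. It may be the linearization of a smooth estimand. A design $d=(\mathcal E,\Sigma)$ lists the experiments to be run and the covariance matrix of the resulting estimates. Feasible designs form an arbitrary nonempty set $\mathcal D$.

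\begin{ass}[Moments]\label{ass:moments}
Design $d$ produces a vector $S\in\R^{p_o+|\mathcal E|}$, with the $p_o$ observational estimates listed first. For a known matrix $\Lambda=\Lambda_{\mathcal E}$ and an unknown bias $b\in\R^{p_o}$,
\[
\E[S]=\Lambda\theta+\begin{pmatrix}b\\0\end{pmatrix},\qquad \mathbb V(S)=\Sigma .
\]
\end{ass}

\begin{ass}[Rank]\label{ass:rank}
For each feasible design, $\Sigma$ is positive definite and $\Lambda$ has full column rank.
\end{ass}

EV also bound the eigenvalues of $\Sigma$ and the norm of $\Lambda$ uniformly over $\mathcal D$. Those bounds are not needed here, and Assumption~\ref{ass:rank} is used only for Theorem~\ref{thm:audience}.

\subsection{Variance and sensitivity}

The bias lies in $B\mathcal C$. The set $\mathcal C\subset\R^{p_o}$ is known, compact, convex, and contains zero, while the scale $B\ge0$ is unknown. For a vector $a$, write $a_o$ for its first $p_o$ entries.

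\begin{defn}[Procedures]\label{defn:procedure}
Let $\mathcal A_d=\{a:\Lambda^\top a=\omega\}$. A \emph{procedure} is a pair $x=(d,a)$ with $d\in\mathcal D$ and $a\in\mathcal A_d$. Its estimator is $\widehat\tau_a=\omega_0+a^\top S$, and its variance and sensitivity are
\[
\alpha(x)=a^\top\Sigma a,\qquad \beta(x)=\max_{u\in\mathcal C}(a_o^\top u)^2 .
\]
\end{defn}

The error $\widehat\tau_a-\tau_L(\theta)$ has mean $a_o^\top b$ and variance $\alpha(x)$. The worst-case MSE is therefore
\begin{equation}\label{eq:line}
R_B(x)\equiv\sup_{b\in B\mathcal C}\E\big[(\widehat\tau_a-\tau_L(\theta))^2\big]=\alpha(x)+B^2\beta(x).
\end{equation}
As in EV, $0/0=1$ and $v/0=\infty$ for $v>0$. Thus, for $v,w\ge0$ and $1\le r<\infty$, the inequality $v/w\le r$ always means $v\le rw$.

\section{Regret with linear estimators}

\begin{setting}[A rule chosen in advance]\label{set:linear}
The researcher chooses from a nonempty set $\mathcal X$ of procedures.
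\end{setting}

In EV, $\mathcal X$ consists of the pairs $(d,a_W)$ with $a_W=W\Lambda(\Lambda^\top W\Lambda)^{-1}\omega$, where $W$ ranges over the weighting matrices permitted for design $d$. These are procedures because $\Lambda^\top a_W=\omega$. Setting~\ref{set:linear} therefore covers any constraint on designs and weighting matrices.

\subsection{The criterion}

\begin{defn}[Proportional regret]
For $x\in\mathcal X$, let
\[
\Rmse(x)=\sup_{B\ge0}\frac{R_B(x)}{\inf_{x'\in\mathcal X}R_B(x')},\qquad
\alpha^\star=\inf_{x'\in\mathcal X}\alpha(x'),\qquad
\beta^\star=\inf_{x'\in\mathcal X}\beta(x').
\]
\end{defn}

\subsection{Regret as a comparison of lines}

\begin{thm}[EV, Theorem 1]\label{thm:main}
In Setting~\ref{set:linear} and under Assumption~\ref{ass:moments}, every $x\in\mathcal X$ satisfies
\[
\Rmse(x)=\max\left\{\frac{\alpha(x)}{\alpha^\star},\ \frac{\beta(x)}{\beta^\star}\right\}.
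\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The infima may be zero or unattained, and the regret may be infinite. The proof does not distinguish these cases, since it only ever compares two actual procedures.

\begin{exmp}[Three procedures]
Suppose the available pairs $(\alpha,\beta)$ are $(1,4)$, $(2,2)$ and $(4,1)$. The oracle switches procedure at $B^2=1/2$ and at $B^2=2$, but there is no need to know this. The line $2+2B^2$ stays below $r(1+4B^2)$ exactly when $r\ge2$, because of the intercepts. It stays below $r(4+B^2)$ exactly when $r\ge2$, because of the slopes. The middle procedure has regret $2$. \qed
\end{exmp}

\section{Regret with a Bayesian audience}

\begin{setting}[Reporting all estimates]\label{set:audience}
The researcher chooses $d$ and reports $S$. Given $(\theta,b)$, the report is normal with the moments in Assumption~\ref{ass:moments}. A reader has a prior $\pi$ on $(\theta,b)$. The class $\Pi_B$ consists of all priors such that, almost surely,
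\[
\E_\pi[(q^\top b)^2\mid\theta]\le B^2\max_{u\in\mathcal C}(q^\top u)^2\qquad\text{for all }q\in\R^{p_o}.
\]
The reader uses the posterior mean\footnote{If $\tau_L(\theta)$ is not integrable under $\pi$, its posterior mean is $\widehat\tau_a+\E_\pi[\tau_L(\theta)-\widehat\tau_a\mid S]$ for any $a\in\mathcal A_d$. The difference inside the expectation is square integrable for every $\pi\in\Pi_B$.} and has risk
$L_\pi(d)=\E_\pi\big[(\tau_L(\theta)-\E_\pi[\tau_L(\theta)\mid S])^2\big]$.
\end{setting}

\begin{defn}[Audience regret]
Let
\[
\bar L_B(d)=\sup_{\pi\in\Pi_B}L_\pi(d),\qquad
\Rbayes(d)=\sup_{B\ge0}\frac{\bar L_B(d)}{\inf_{d'\in\mathcal D}\bar L_B(d')}.
\]
\end{defn}

\subsection{Regret as a comparison of frontiers}

\begin{defn}[Frontiers]\label{defn:frontier}
The frontier $\mathcal F(d)$ is the set of pairs $(\alpha(d,a),\beta(d,a))$ such that $a$ minimizes $(1-\lambda)\alpha+\lambda\beta$ over $\mathcal A_d$ for some $\lambda\in[0,1]$. The oracle frontier $\mathcal F^\star$ is defined in the same way, with minimization over all procedures $(d,a)$. As in EV, these joint minimizers are assumed to exist.
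\end{defn}

\begin{thm}[EV, Theorem 2]\label{thm:audience}
In Setting~\ref{set:audience} and under Assumptions~\ref{ass:moments} and~\ref{ass:rank}, every $d\in\mathcal D$ satisfies
\begin{equation}\label{eq:bayes}
\bar L_B(d)=\min_{a\in\mathcal A_d}R_B(d,a)\qquad\text{for all }B\ge0,
\end{equation}
and, with $\inf\emptyset=\infty$,
\begin{equation}\label{eq:frontier}
\Rbayes(d)=\inf\left\{r\ge1:\begin{array}{l}
\text{for each }(v,w)\in\mathcal F^\star\text{, some }(\tilde v,\tilde w)\in\mathcal F(d)\\
\text{has }\tilde v\le rv\text{ and }\tilde w\le rw
\end{array}\right\}.
\end{equation}
\end{thm}

\begin{proof}
See Appendix~\ref{app:audience}.
\end{proof}

Once \eqref{eq:bayes} is known, the design is again compared with one rival at a time. The new difficulty is that the reader's weights can change with $B$. The proof shows that if some weights beat a given line at each $B$, then a single point of $\mathcal F(d)$ beats that line at every $B$.

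\section{Extensions}

The comparison of lines also gives EV's results on bounded bias and on several targets.

\begin{cor}[EV, Theorems 4 and 5]\label{cor:ext}
Maintain Assumption~\ref{ass:moments}.
\begin{enumerate}
\item[(i)] In Setting~\ref{set:linear}, if the supremum defining regret is restricted to $0\le B\le\bar B<\infty$, the regret of $x$ is
\[
\max\left\{\frac{\alpha(x)}{\alpha^\star},\ \frac{R_{\bar B}(x)}{\inf_{x'\in\mathcal X}R_{\bar B}(x')}\right\}.
\]
\item[(ii)] Let the target be a vector $\Omega_0+\Omega\theta$, estimated under squared Euclidean loss by rules $\Omega_0+A^\top S$ with $A^\top\Lambda=\Omega$. Then Theorem~\ref{thm:main} holds with
$\alpha=\operatorname{tr}(A^\top\Sigma A)$ and $\beta=\max_{u\in\mathcal C}\|A_o^\top u\|^2$, where $A_o$ contains the first $p_o$ rows of $A$.
\end{enumerate}
\end{cor}

\begin{proof}
See Appendix~\ref{app:ext}.
\end{proof}

\begin{rem}[Biased experiments and uncertain variances]\label{rem:more}
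The proof of Theorem~\ref{thm:main} applies to any risk $\alpha+B^2\beta$ with $\alpha,\beta:\mathcal X\to[0,\infty)$. Allowing bias in the experimental estimates only changes the formula for $\beta$. If the covariance matrices depend on a state known to the oracle but not to the designer, the theorem holds in each state. The worst regret over states is then the larger of the worst variance ratio and the worst bias ratio. \qed
\end{rem}

\section{What the proofs imply in practice}

\begin{itemize}
\item \textbf{Regret is a guarantee against each alternative.} A linear procedure has regret at most $r$ exactly when no feasible rival improves on its variance, or on its sensitivity, by more than a factor $r$.
\item \textbf{The hardest readers have simple beliefs.} The supremum defining $\bar L_B(d)$ is approached by priors under which $\theta$ lies on one line and all biases are multiples of one normal shock. Both directions come from minimizing \eqref{eq:Q} below, which also gives the best linear weights at that $B$.
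\end{itemize}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $1\le r<\infty$, Equation~\eqref{eq:line} gives
\begin{align*}
\Rmse(x)\le r
&\iff \alpha(x)+B^2\beta(x)\le r\alpha(x')+B^2r\beta(x')\quad\text{for all }x'\in\mathcal X,\ B\ge0\\
&\iff \alpha(x)\le r\alpha(x')\ \text{ and }\ \beta(x)\le r\beta(x')\quad\text{for all }x'\in\mathcal X\\
&\iff \max\{\alpha(x)/\alpha^\star,\ \beta(x)/\beta^\star\}\le r .
\end{align*}
The first and last equivalences are the definitions of supremum and infimum. The middle one holds because an affine function is nonnegative on $[0,\infty)$ exactly when its intercept and slope are. Both sides of the claimed identity lie in $[1,\infty]$ and have the same upper bounds $r$, so they are equal. \qed

\subsection{Proof of Theorem~\ref{thm:audience}}\label{app:audience}

Fix $d$ and drop it from $\alpha$, $\beta$ and $R_B$. In Steps 1 and 2, also fix $B\ge0$.

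\medskip\noindent
\textit{Step 1 (a least-squares problem).}
Let $K$ be the convex hull of $(B\mathcal C\cup-B\mathcal C)\times\{0\}$ in $\R^{p_o+|\mathcal E|}$. It is compact and symmetric, and $B^2\beta(a)=\max_{u\in K}(a^\top u)^2$. Minimize
\begin{equation}\label{eq:Q}
Q(\eta,s,u)=(\Lambda\eta-su)^\top\Sigma^{-1}(\Lambda\eta-su)+s^2-2\omega^\top\eta
\quad\text{over }\R^p\times\R\times K .
\end{equation}
Since $\Lambda$ is injective and $K$ is bounded, $\|\eta\|$ is at most a constant times $\|\Lambda\eta-su\|+|s|$. Hence $Q\to\infty$ as $\|(\eta,s)\|\to\infty$, uniformly in $u$, and a minimizer $(\eta,s,u)$ exists. Changing the signs of $s$ and $u$ if necessary, take $s\ge0$.

Put $a=\Sigma^{-1}(\Lambda\eta-su)$. The derivatives in $\eta$ and $s$ vanish, so $\Lambda^\top a=\omega$ and $a^\top u=s$. For $u'\in K$ and $t>0$, replacing $(s,u)$ by the feasible pair $\big(s+t,\frac{su+tu'}{s+t}\big)$ changes $Q$ by $2t(s-a^\top u')+O(t^2)$. Thus $a^\top u'\le s$ on $K$, and by symmetry $B^2\beta(a)=s^2$. With $V=\Sigma+uu^\top$, these facts give
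\begin{equation}\label{eq:normal}
a\in\mathcal A_d,\qquad Va=\Lambda\eta,\qquad \rho\equiv R_B(a)=a^\top Va=\omega^\top\eta .
\end{equation}
Here $\rho>0$, because $\omega\ne0$ forces $a\neq0$.

\medskip\noindent
\textit{Step 2 (matching priors).}
Write $S=\Lambda\theta+(b,0)+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\Sigma)$ is independent of $(\theta,b)$. For $a'\in\mathcal A_d$, the error of $\widehat\tau_{a'}$ is $(a'_o)^\top b+(a')^\top\varepsilon$. Under any $\pi\in\Pi_B$ its second moment is at most $R_B(a')$. The posterior mean does at least as well, so
\begin{equation}\label{eq:upper}
\bar L_B(d)\le\inf_{a'\in\mathcal A_d}R_B(a')\le\rho .
\end{equation}

Now take $\theta=\zeta\eta$ and $b=\xi u_o$, with independent $\zeta\sim\mathcal N(0,T)$ and $\xi\sim\mathcal N(0,1)$. This prior is in $\Pi_B$ because $u\in K$. By \eqref{eq:normal}, $\tau_L(\theta)=\omega_0+\rho\zeta$ and $S=\zeta Va+e$, where $e=\xi u+\varepsilon\sim\mathcal N(0,V)$ is independent of $\zeta$. Therefore
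\[
\Cov(S,\rho\zeta)=T\rho\,Va,\qquad \Cov(S,a^\top S)=(1+T\rho)\,Va .
\]
Let $c=T\rho/(1+T\rho)$. The centered variable $\rho\zeta-c\,a^\top S$ is uncorrelated with $S$, hence independent of $S$ by joint normality. So the posterior mean is $\omega_0+c\,a^\top S$, and
\[
L_\pi(d)=\Cov(\rho\zeta-c\,a^\top S,\ \rho\zeta)=(1-c)T\rho^2=c\rho .
\]
This tends to $\rho$ as $T\to\infty$. Both inequalities in \eqref{eq:upper} are therefore equalities, which proves \eqref{eq:bayes}.

\medskip\noindent
\textit{Step 3 (the largest affordable weight on bias).}
The claim is that, for $v,w\ge0$,
\begin{equation}\label{eq:one}
\bar L_B(d)\le v+B^2w\ \text{ for all }B\ge0
\iff \text{some point of $\mathcal F(d)$ is}\le(v,w),
\end{equation}
where pairs are ordered coordinatewise. The implication from right to left is immediate from \eqref{eq:bayes}.

Assume the left side, and let $f_\lambda=(1-\lambda)\alpha+\lambda\beta$ on $\mathcal A_d$. For $\lambda<1$, $f_\lambda$ is a positive multiple of $R_B$ with $B^2=\lambda/(1-\lambda)$. It has a minimizer by \eqref{eq:bayes}, and only one, since $\alpha$ is strictly convex and $\beta$ is convex. The assumption gives
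\begin{equation}\label{eq:hyp}
\inf f_\lambda\le(1-\lambda)v+\lambda w
\end{equation}
for $\lambda<1$. Letting $\lambda\uparrow1$ in $\lambda\inf\beta\le\inf f_\lambda$ extends this to $\lambda=1$.

Consider the pairs $(\lambda,a)\in[0,1]\times\mathcal A_d$ such that $a$ minimizes $f_\lambda$ and $\alpha(a)\le v$. This set is closed by continuity, bounded because $\Sigma$ is positive definite, and nonempty by \eqref{eq:hyp} at $\lambda=0$. Choose a pair $(\lambda,a)$ in it with the largest $\lambda$. It suffices to show $\beta(a)\le w$.

If $\lambda=1$, this is \eqref{eq:hyp}. Otherwise take $\lambda_n\in(\lambda,1)$ decreasing to $\lambda$, and let $a_n$ minimize $f_{\lambda_n}$. Maximality of $\lambda$ gives $\alpha(a_n)>v$, so \eqref{eq:hyp} forces $\beta(a_n)\le w$. Also by \eqref{eq:hyp}, $\alpha(a_n)\le v+w/(1-\lambda_1)$, so $(a_n)$ has a limit point. That point minimizes $f_\lambda$, so it equals $a$. Hence $\beta(a)\le w$.

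\medskip\noindent
\textit{Step 4 (one rival at a time).}
By \eqref{eq:bayes} and Definition~\ref{defn:frontier},
$\inf_{d'}\bar L_B(d')=\min_{(v,w)\in\mathcal F^\star}(v+B^2w)$. For $1\le r<\infty$, it follows that
\begin{align*}
\Rbayes(d)\le r
&\iff \bar L_B(d)\le rv+B^2rw\quad\text{for all }(v,w)\in\mathcal F^\star,\ B\ge0\\
&\iff \text{for each }(v,w)\in\mathcal F^\star\text{, some point of $\mathcal F(d)$ is}\le(rv,rw),
\end{align*}
where the second equivalence is \eqref{eq:one}. Since $\Rbayes(d)\ge1$, taking the infimum over such $r$ proves \eqref{eq:frontier}. \qed

\subsection{Proof of Corollary~\ref{cor:ext}}\label{app:ext}

For (i), an affine function is nonnegative on $[0,\bar B^2]$ exactly when it is nonnegative at both endpoints. The second line of the display in Appendix~\ref{app:main} thus becomes $\alpha(x)\le r\alpha(x')$ and $R_{\bar B}(x)\le rR_{\bar B}(x')$ for all $x'$, and the argument concludes in the same way.

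For (ii), the error has mean $A_o^\top b$ and covariance $A^\top\Sigma A$. Hence \eqref{eq:line} holds with the stated $\alpha$ and $\beta$, and Appendix~\ref{app:main} applies unchanged. \qed

\end{document}
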